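# A Short Proof of Exact State Aggregation for Cascading Failure in DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon load shedding in a DC network in which a link is lost as soon as its flow strictly exceeds its capacity. Ba and Savla showed that the optimal value is unchanged when the continuum of reachable states is replaced by a finite tree of aggregated states. We prove this by observing that both values are suprema over the same control sequences. The proof applies to every nonempty bounded set of initial supply-demand vectors. For a single initial state, the same observation describes each node of the tree by an explicit linear system. The tree, the exact value, and controls arbitrarily close to optimal then follow from linear programming, with no use of hyperplane arrangements, face lattices or sweeps of polytopes.

## I. Introduction

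An operator who sheds load during a cascade influences which links fail next, and hence how power flows at every later stage. The resulting control problem, formulated by Bienstock [1], [2], has a continuum of actions and discontinuous dynamics. Its optimal value need not be attained.

Ba and Savla [3] reduced this problem, on arbitrary networks, to a finite search. They group controls by the links they overload and the directions of the overloads. Their main theorem [3, Theorem 1] states that dynamic programming over these groups gives the exact value. Its proof is a backward induction, whose base case passes from a set to its closure without argument. Three further steps turn the theorem into a method of computation:

1. Nearly optimal controls are recovered by a stage-by-stage perturbation [3, Proposition 4].
2. The aggregated states are shown to be polytopes [3, Lemma 6].
3. The polytopes are constructed through their face lattices. This uses an algorithm for hyperplane arrangements [4] and an analysis of a sweep operation [3, Section V and Appendix D].

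We work with whole control sequences instead. A node of the aggregated tree is the set of endpoints of the sequences that have a prescribed history of overloads. The tree therefore only sorts the sequences, and sorting does not change a supremum. Moreover, the sequences with a prescribed history are the solutions of a linear system that can be written down directly. The geometry in [3] serves to project this system onto its latest control at every stage, and that projection never has to be computed.

The ingredients are familiar. The closest precedents are the mixed-integer formulation in [1, Appendix A], whose binary variables record outages and flow directions, and [3, Remark 15], which interprets the tree as a decomposition into linear programs. The pieces in that remark are products of aggregated controls, whereas ours retain the constraints between consecutive controls. Fixing a sequence of modes is standard in hybrid optimal control [5]. Building sign vectors one entry at a time, with a linear program as the test, is the cell enumeration method of Rada and Černý [6]. We also use the ideas of Fourier–Motzkin elimination [7, Section 12.2] and of the line segment principle [8, Theorem 6.1], and prove what we need of each.

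Our contribution has two parts. First, we give a direct proof of the equivalence theorem, including the closure step. The induction in [3] is already short, so the saving on the identity alone is modest. Second, and this is the main simplification, we replace the three further steps by one linear system and one convex combination. The results of [3] on faces of swept polytopes become unnecessary and are not reproved. Its separate treatment of tree reducible networks is outside our scope.

We use the following notation. The closure of $P$ is $\operatorname{cl}P$, and vector inequalities are entrywise. For a vector $p$, the box $\operatorname{cube}(p)$ consists of all $u$ with $\min\{0,p_v\}\le u_v\le\max\{0,p_v\}$ for every $v$.

## II. Problem Setup

### A. DC Power Flow and Cascading Dynamics

The model is that of [3]. Let $(\mathcal V,\mathcal E^0)$ be a multigraph with $n$ nodes and $m\ge1$ arbitrarily oriented links, with weights $w\ge\mathbf 0$ and capacities $c\ge\mathbf 0$. For an active link set $\mathcal E\subseteq\mathcal E^0$, let $\mathcal B_{\mathcal E}\subseteq\mathbf R^{\mathcal V}$ be the set of *balanced* vectors, those summing to zero on each component of $(\mathcal V,\mathcal E)$. A supply-demand vector $u\in\mathcal B_{\mathcal E}$ induces the flow

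$$f(\mathcal E,u)=WA^{\mathrm T}(AWA^{\mathrm T})^\dagger u,$$

where $A$ is the incidence matrix of $(\mathcal V,\mathcal E)$ and $W$ is its diagonal weight matrix. We use only that $\mathcal B_{\mathcal E}$ is a subspace and that $f(\mathcal E,\cdot)$ is linear.

At a state $(\mathcal E,p)$, the *admissible* controls form the set

$$U(\mathcal E,p)=\operatorname{cube}(p)\cap\mathcal B_{\mathcal E}.$$

A control $u$ *overloads* link $i\in\mathcal E$ if $|f_i(\mathcal E,u)|>c_i$. It leads to the state $(\mathcal F(\mathcal E,u),u)$, where $\mathcal F(\mathcal E,u)$ consists of the links of $\mathcal E$ that are not overloaded. The control $\mathbf 0$ is always admissible and overloads nothing.

### B. Problem Formulation

Fix an initial state $(\mathcal E^0,p^0)$ and a horizon $N\ge1$. Let $s_v\in\{-1,0,1\}$ be the sign of $p^0_v$. A sequence $(u^0,\dots,u^{t-1})$ of successively admissible controls is *feasible* if its last control overloads no link. Its reward is $s^{\mathrm T}u^{t-1}$.

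Let $J_t(\mathcal E,p)$ be the supremum of the reward over feasible sequences of length $t$ from $(\mathcal E,p)$. Separating the first control from the rest gives the equivalent recursive definition used in [3]:

$$J_1(\mathcal E,p)=\max\{s^{\mathrm T}u \mid u\in U(\mathcal E,p),\ \mathcal F(\mathcal E,u)=\mathcal E\},\tag{1a}$$

$$J_{t+1}(\mathcal E,p)=\sup_{u\in U(\mathcal E,p)}J_t(\mathcal F(\mathcal E,u),u).\tag{1b}$$

Write $\mathcal D$ for the set of feasible sequences of length $N$ from $(\mathcal E^0,p^0)$. The problem is to compute $J_N(\mathcal E^0,p^0)$ and to find members of $\mathcal D$ whose rewards approach it.

## III. Equivalence of State Aggregation

### A. The Aggregated Tree

The *pattern* of a control $u$ on $\mathcal E$ is the vector $\beta\in\{-1,0,1\}^{\mathcal E}$ with $\beta_i=1$ if $f_i(\mathcal E,u)>c_i$, with $\beta_i=-1$ if $f_i(\mathcal E,u)<-c_i$, and with $\beta_i=0$ otherwise. The pattern determines the next link set, $\mathcal E_\beta=\{i\in\mathcal E\mid\beta_i=0\}$.

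For a nonempty bounded set $P\subset\mathbf R^{\mathcal V}$, put $U(\mathcal E,P)=\bigcup_{p\in P}U(\mathcal E,p)$ and

$$U(\mathcal E,P,\beta)=\{u\in U(\mathcal E,P)\mid u\text{ has pattern }\beta\}.\tag{2}$$

In the *aggregated tree*, the node $(\mathcal E,P)$ has an arc labeled $\beta$ to the child $(\mathcal E_\beta,U(\mathcal E,P,\beta))$ whenever the set (2) is nonempty. The arc labeled $\mathbf 0$ is always present. The aggregated values of [3] are

$$\mathbb J_1(\mathcal E,P)=\max\{s^{\mathrm T}u\mid u\in U(\mathcal E,\operatorname{cl}P,\mathbf 0)\},\tag{3a}$$

$$\mathbb J_{t+1}(\mathcal E,P)=\max\{\mathbb J_t(\mathcal E',P')\mid(\mathcal E',P')\text{ is a child of }(\mathcal E,P)\}.\tag{3b}$$

The first maximum is over a compact set, and the second is over a finite set.

A *run* from $(\mathcal E,P)$ is a sequence of successively admissible controls starting at some $(\mathcal E,p)$ with $p\in P$. Its *history* is its sequence of patterns, and its *endpoint* is its last control. Each application of (2) appends one control of pattern $\beta$ in every admissible way. The definition of the tree thus reads:

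> $(\ast)$ A path with label sequence $\sigma$ leaves $(\mathcal E,P)$ exactly when some run from $(\mathcal E,P)$ has history $\sigma$. The set at the end of the path consists of the endpoints of these runs.

### B. The Equivalence Theorem

**Theorem 1.** *For every $\mathcal E\subseteq\mathcal E^0$, every nonempty bounded $P\subset\mathbf R^{\mathcal V}$, and every $t\ge1$,*

$$\mathbb J_t(\mathcal E,P)=\sup_{p\in P}J_t(\mathcal E,p).$$

*Proof.* The closure in (3a) can be dropped if the maximum is read as a supremum. Indeed, let $u$ be admissible with pattern $\mathbf 0$ at some $\bar p\in\operatorname{cl}P$, and let $0<\lambda<1$. Then $\lambda u$ is balanced and has pattern $\mathbf 0$, and each nonzero $\lambda u_v$ lies strictly between $0$ and $\bar p_v$. So $\lambda u$ is admissible at every $p\in P$ close enough to $\bar p$. Now let $\lambda\uparrow1$.

Hence $\mathbb J_t(\mathcal E,P)$ is the supremum of $s^{\mathrm T}u$ over the sets reached by paths of $t$ arcs with last label $\mathbf 0$. By $(\ast)$, the union of these sets consists of the endpoints of all feasible runs of length $t$ from $(\mathcal E,P)$. The supremum over those endpoints is $\sup_{p\in P}J_t(\mathcal E,p)$ by definition. $\blacksquare$

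**Remark 1.** Theorem 1 of [3] is the case in which $(\mathcal E,P)$ is a node of the tree rooted at $(\mathcal E^0,\{p^0\})$. At the root it gives $\mathbb J_N(\mathcal E^0,\{p^0\})=J_N(\mathcal E^0,p^0)$.

## IV. Computing the Aggregation Through Linear Programs

From now on, the root of the tree is $(\mathcal E^0,\{p^0\})$.

### A. The Linear System of a History

Consider a sequence $\sigma=(\beta^0,\dots,\beta^{k-1})$ with $\beta^j\in\{-1,0,1\}^{\mathcal E^j}$, where $\mathcal E^{j+1}$ is the zero set of $\beta^j$. The link sets depend only on $\sigma$. Let $\Sigma$ be the diagonal matrix with entry $-1$ where $p^0_v<0$ and entry $1$ elsewhere, and put $u^{-1}=p^0$.

A sequence $x=(u^0,\dots,u^{k-1})$ is a run with history $\sigma$ exactly when, for $0\le j<k$ and $i\in\mathcal E^j$,

$$\mathbf 0\le\Sigma u^j\le\Sigma u^{j-1},\qquad u^j\in\mathcal B_{\mathcal E^j},\tag{4a}$$

$$-c_i\le f_i(\mathcal E^j,u^j)\le c_i\quad\text{if }\beta^j_i=0,\tag{4b}$$

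$$\beta^j_i\,f_i(\mathcal E^j,u^j)>c_i\quad\text{if }\beta^j_i\ne0.\tag{4c}$$

All these constraints are linear in $x$. Let $X_\sigma$ be their solution set, and call $\sigma$ *realizable* if $X_\sigma\neq\emptyset$. Let $\bar X_\sigma$ be the solution set when $>$ is replaced by $\ge$ in (4c). It is compact because of (4a).

Write $\pi(x)=u^{k-1}$. By $(\ast)$, the nodes at depth $k\ge1$ are the pairs $(\mathcal E^k,\pi(X_\sigma))$ with $\sigma$ realizable. Thus (4) represents each node exactly. It also yields the polyhedral property in [3, Lemma 6], although we shall not need that property.

**Lemma 1.** *At every node $(\mathcal E,P)$, the sets $P$ and $U(\mathcal E,P)$ are polytopes with possibly half open boundary. That is, they are bounded solution sets of finitely many weak or strict linear inequalities.*

*Proof.* This is clear at the root. Elsewhere, $P$ is a coordinate projection of the bounded set defined by (4). So is $U(\mathcal E,P)$, after adding a control $u^k$ subject only to (4a).

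To project out one scalar variable, write each inequality containing it as a lower or an upper bound on that variable. A value satisfying all the bounds exists exactly when each lower bound is at most each upper bound, with strict inequality if either bound is strict. These comparisons are again linear, so the step can be repeated. $\blacksquare$

### B. Optimal Control Synthesis

Let $\mathcal H$ be the finite set of realizable histories of length $N$ whose last pattern is $\mathbf 0$. It contains the history of the zero run, and $\mathcal D=\bigcup_{\sigma\in\mathcal H}X_\sigma$.

**Proposition 1.** *The optimal value is*

$$J_N(\mathcal E^0,p^0)=\max_{\sigma\in\mathcal H}\ \max_{\bar x\in\bar X_\sigma}s^{\mathrm T}\pi(\bar x).\tag{5}$$

*If $(\sigma,\bar x)$ attains this maximum, $x$ is any point of $X_\sigma$, and $0<\lambda\le1$, then*

$$x_\lambda=(1-\lambda)\bar x+\lambda x$$

*belongs to $\mathcal D$ and has reward at least $(1-\lambda)J_N(\mathcal E^0,p^0)$.*

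*Proof.* Let $M$ be the right side of (5). Since $X_\sigma\subseteq\bar X_\sigma$ for every $\sigma$, we have $J_N(\mathcal E^0,p^0)\le M$.

Constraints (4a) and (4b) hold at both $x$ and $\bar x$. Constraint (4c) holds strictly at $x$ and weakly at $\bar x$. Therefore $x_\lambda\in X_\sigma\subseteq\mathcal D$. Rewards are nonnegative by (4a), so the reward of $x_\lambda$ is at least $(1-\lambda)M$. Letting $\lambda\downarrow0$ gives $J_N(\mathcal E^0,p^0)\ge M$. $\blacksquare$

For $\epsilon>0$, the choice $\lambda=\epsilon/(M+\epsilon)$ loses at most $\epsilon$. Together with Theorem 1, this proves [3, Proposition 4] with an explicit control.

The restriction to realizable histories in (5) cannot be omitted, as the next example shows.

**Example 1.** Join two nodes by three parallel links of unit weight, directed from the first node to the second. Let $c=(6,2,1)$, $p^0=(6,-6)$ and $N=2$. Each link initially carries at most $2$, so only the third can fail. The final transfer is at most $3$ if that link survives and at most $4$ if it fails. The latter is attainable, so $J_2(\mathcal E^0,p^0)=8$.

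The history $\sigma=((0,1,1),(0))$ is not realizable. Nevertheless, $\bar X_\sigma$ contains $(p^0,p^0)$, whose objective value is $12$.

### C. Searching the Tree

It remains to list $\mathcal H$. Let $K=|\mathcal H|$, which is also the number of nodes at depth $N-1$ of the aggregated tree.

**Proposition 2.** *The set $\mathcal H$, the value (5), and the points $x,\bar x$ of Proposition 1 can be found by solving at most $3NmK$ linear programs. Each has at most $Nn+1$ variables and $O(N(n+m))$ constraints.*

*Proof.* Choose the entries of $\beta^0,\dots,\beta^{N-2}$ one at a time in a depth-first search, finishing each stage before starting the next. To test a partial choice whose latest entry is in stage $j$, impose (4a) through stage $j$, and impose (4b) and (4c) for the chosen entries only. Replace "$>c_i$" by "$\ge c_i+\delta$", and maximize $\delta$ subject to $\delta\le1$.

This program is feasible, with $x=\mathbf 0$ and $\delta=-\max_i c_i$. Its value is positive exactly when some run agrees with the partial choice. Keep the choice in that case, and discard it otherwise.

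Every choice that is kept extends to a member of $\mathcal H$: pad the run just found with zero controls to length $N$, and read off its history. The retained search tree therefore has exactly $K$ leaves. Its depth is at most $(N-1)m$, and each internal node requires three tests.

At a leaf $\sigma$, the padded run is a point of $X_\sigma$. If $N=1$, no test is made and we use the zero run. One more program maximizes $s^{\mathrm T}\pi(\cdot)$ over $\bar X_\sigma$. The total is at most $(3(N-1)m+1)K\le3NmK$. $\blacksquare$

**Remark 2.** The prefixes of the members of $\mathcal H$ give all nodes down to depth $N-1$, which is the part of the tree that (3) visits. We claim no polynomial bound on $K$. The saving lies in the representation of each node. If $p^0$ has $d$ nonzero entries, the construction in [3, Section V-C] begins by listing the $3^d$ nonempty faces of $\operatorname{cube}(p^0)$, even when $K=1$. System (4) always has $O(N(n+m))$ constraints.

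## V. Conclusions and Future Work

State aggregation is exact because it sorts control sequences by their histories without adding or losing any. Keeping the earlier controls as variables makes each history a linear system, from which the value and nearly optimal controls follow directly. The remaining computational difficulty is the number of realizable histories. It would be useful to identify classes of networks for which that number is small, or for which most histories can be discarded without losing optimality.
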